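\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}.\ }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\e}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\begin{document}

\title{Forward induction without clopen conditioning events:\\
fallback beliefs and a grid-independent limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When players observe actions chosen from a continuum, their conditioning events are not clopen. We study forward induction in multistage games of this kind, with complete information and observed actions. Exact rationality and common strong belief in rationality can be impossible in every complete type structure, even with compact action sets and continuous payoffs. Yet forward induction has a well-defined limit. If action spaces are compact metric, feasibility is locally constant and payoffs are continuous, then the $\e$-strongly rationalizable paths of finite discretizations converge, as the mesh and then $\e$ vanish, to a non-empty compact set that does not depend on the grids. We characterize this set by approximate rationality and a monotone form of common belief, using finitely supported beliefs and no completeness assumption. In finite games the characterization is exact: a path is strongly rationalizable if and only if, whatever beliefs the players fall back on when they stop trusting each other's reasoning, it is consistent with rationality and common belief in rationality up to that fallback.
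\end{abstract}

\section{Introduction}

A player reasons by \textit{forward induction} when she explains what she has observed as the result of rational and sophisticated play, whenever this is possible. Battigalli and Siniscalchi (2002) formalize the idea as \textit{rationality and common strong belief in rationality} (RCSBR). In a finite game, and in a complete, compact and continuous type structure, RCSBR characterizes strong (extensive-form) rationalizability (Pearce 1984, Battigalli 1997). Battigalli and Tebaldi (2019) extend this to ``simple'' games, where infinite action sets occur only at terminal stages. In both cases the conditioning events are clopen. This leaves out games in which a price, an investment or an offer is chosen from an interval and then observed by someone who has to respond.

De Vito (2023) removes clopenness from the theory of type structures. For countable families of Borel conditioning events, he constructs the canonical structure and proves that complete, compact and continuous structures contain all hierarchies of beliefs. He notes that such structures may fail to exist without clopenness, and suggests that the canonical one may serve to carry the results of Battigalli and Tebaldi to a wide class of infinite games.

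This paper takes up the question behind that suggestion: What does forward induction predict when conditioning events are not clopen? We consider multistage games with finitely many players, complete information, observed actions, and finite or infinite horizon. There are three results.

(i) \textit{Completeness is not enough} (Theorem \ref{empty}). In a four-move game with perfect information, compact action sets and continuous payoffs, RCSBR is impossible in every complete type structure.

(ii) \textit{Completeness is not needed} (Theorem \ref{fallback}). Give each player a \textit{fallback}, that is, an arbitrary system of conditional first-order beliefs. She believes an event up to her fallback if she believes it initially and, at each history, either still believes it or holds the fallback belief. Unlike strong belief, this notion is monotone. In a finite game, the strongly rationalizable paths are exactly those that are consistent, for \textit{every} profile of fallbacks, with rationality and common belief of this kind in some type structure. A finite-order version, with $\e$-best replies and finitely supported beliefs, holds whenever payoffs are bounded.

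(iii) \textit{Forward induction has a canonical limit} (Theorem \ref{main}, the main result). Suppose that action spaces are compact metric, feasibility is locally constant, and payoffs are continuous. Then three constructions give the same non-empty compact set of paths as $\e\to0$:
\begin{itemize}
\item arbitrarily many finite rounds of $\e$-strong rationalizability in the game itself;
\item $\e$-strong rationalizability in any sufficiently fine finite grid;
\item $\e$-rationality and common belief in it up to every piecewise constant fallback.
\end{itemize}
Beliefs are again finitely supported. The set is upper hemicontinuous in payoffs, and in a finite game it is the usual prediction.

The difficulty in (iii) is that strong belief is not monotone. Refining a grid changes which moves can be rationalized, hence what they signal, and the effect can propagate through a number of rounds that grows with the grid. Result (ii) replaces the procedure by a family of monotone ones, for which approximation errors do not accumulate. A second difficulty is that nearly identical actions can serve as messages. We show that a bounded number of messages does almost everything that infinitely many can do, with a bound that is independent of the number of rounds.

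\paragraph{Related literature}
Friedenberg (2010), Friedenberg and Keisler (2021) and De Vito (2023) ask which hierarchies a complete structure contains. Battigalli and Friedenberg (2012) drop completeness and keep strong belief, and obtain paths that are not strongly rationalizable. Asheim and Dufwenberg (2003) obtain a form of forward induction from common belief in a condition on preferences, but their solution concept is a different one. Quantifying over all fallbacks is in the spirit of Kohlberg and Mertens (1986). The fallback that gives the sharpest prediction obeys the best rationalization principle of Battigalli (1996).

The proof of Theorem \ref{fallback} uses a form of order independence (Proposition \ref{slow}). For finite games and exact best replies, order independence is due to Chen and Micali (2013). The ideas of comparing sets of strategies only on reachable histories, and of passing between two procedures through a chain of hybrids, come from Perea (2018), Catonini (2020) and Battigalli and Catonini (2025). We need a round-by-round version for infinite games and approximate best replies, so we give a full proof. Piermont and Zuazo-Garin (2021) study the continuity of strong rationalizability in a fixed finite game form.

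For equilibrium concepts, continuous actions are treated by Harris, Reny and Robson (1995), Manelli (1996), Myerson and Reny (2020) and Greinecker, Meier and Podczeck (2026). That nearby actions act as cheap talk is familiar from this literature, and our use of them as recommendations follows the logic of Myerson (1986). We know of no earlier existence or convergence theorem for strong rationalizability in the class of games in (iii).

\paragraph{Structure of the paper}
Sections 2 and 3 introduce games, beliefs and strong rationalizability. Section 4 contains the two results on type structures. Section 5 states and proves the main result, and Section 6 discusses its scope. Proofs omitted from the text are in the Appendix.

\section{Preliminaries}

A \textbf{game} $\Gamma$ has a finite set $I$ of players and a set $H$ of \textbf{histories}, which are finite sequences of action profiles. The empty history $\varnothing$ is in $H$. At $h\in H$ player $i$ has a non-empty set $A_i(h)$ of actions, and the immediate successors of $h$ are the sequences $(h,a)$ with $a\in\prod_iA_i(h)$. We write $|h|$ for the length of $h$, and $g\preceq h$ if $g$ is a prefix of $h$. A \textbf{path} is an infinite sequence whose finite prefixes are histories, and $Z$ is the set of paths. Payoffs are bounded functions $u_i:Z\to\mathbb R$. A player who does not move has a single action, so perfect information and finite horizons are special cases. The game is \textbf{finite} if $Z$ is finite.

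The set of strategies of $i$ is $S_i:=\prod_{h\in H}A_i(h)$, and $\zeta(s)$ is the path induced by $s\in S:=\prod_iS_i$. A strategy \textbf{allows} a history or a path if it prescribes the actions that its owner takes along it. We let $S_i(h)$ and $S_{-i}(h)$ be the sets of strategies and of co-players' profiles that allow $h$. For a product set $P=\prod_iP_i$, we let $H(P)$ and $H(P_{-i})$ be the sets of histories allowed by some element of $P$ and of $P_{-i}$, and we define $H(s_i)$ likewise. A \textbf{tree} is a non-empty set of histories closed under prefixes.

\section{Conditional probability systems\label{cps}}

The conditioning events of player $i$ are the sets $S_{-i}(h)$, and there may be uncountably many of them.

\medskip\noindent\textbf{Convention 1}. Except in Section \ref{sec:empty}, all probability measures have finite support, and the tolerance $\e$ is strictly positive unless the game is finite, where $\e=0$ is also allowed.

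\begin{definition}
A \textbf{conditional probability system} (\textbf{CPS}) of player $i$ on a tree $K$ is an array $(\mu(\cdot|h))_{h\in K}$ of probability measures on $S_{-i}$ such that $\mu(S_{-i}(h)|h)=1$ and
\[
E\subseteq S_{-i}(h)\subseteq S_{-i}(g)\ \Longrightarrow\ \mu(E|g)=\mu(E|h)\,\mu(S_{-i}(h)|g).
\]
If no tree is mentioned, then $K=H$. A CPS \textbf{strongly believes} $P_{-i}$ if $\mu(P_{-i}|h)=1$ for all $h\in H(P_{-i})$.
\end{definition}

Here is a basic example. A \textbf{conjecture} of $i$ is a profile $d\in S_{-i}$. Let $d[h]$ be the profile that allows $h$ and agrees with $d$ except at the strict prefixes of $h$. The point masses on the profiles $d[h]$ form a CPS, which we say is \textbf{generated} by $d$.

For $s_i\in S_i(h)$, let $U_i(s_i,\mu|h)$ be the expected payoff of $s_i$ under $\mu(\cdot|h)$. Strategy $s_i$ is \textbf{$\e$-optimal at $h$} if no element of $S_i(h)$ yields more than $U_i(s_i,\mu|h)+\e$. It is an \textbf{$\e$-best reply} to $\mu$ if it is $\e$-optimal at every $h\in H(s_i)$.

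\begin{definition}
Let $\Sigma^0_\e:=S$. Let $\Sigma^{m+1}_\e$ be the product of the sets of $\e$-best replies of the players $i$ to CPSs that strongly believe each of $\Sigma^0_{\e,-i},\dots,\Sigma^m_{\e,-i}$. The profiles in $\Sigma^\infty_\e:=\bigcap_m\Sigma^m_\e$ are \textbf{$\e$-strongly rationalizable}.
\end{definition}

For a finite game and $\e=0$ this is strong rationalizability.

We record two tools, proved in Appendix A. Say that a measure $\nu_h$ on $S_{-i}(h)$ \textbf{supports $s_i$ from $h$} if $s_i$ is $\e$-optimal against $\nu_h(\cdot|S_{-i}(g))$ at every $g\in H(s_i)$ such that $g\succeq h$ and $\nu_h(S_{-i}(g))>0$.

\begin{lemma}\label{ext}
Fix a player $i$ and a CPS $\nu$.

(i) For every finite decreasing sequence of subsets of $S_{-i}$, some CPS strongly believes all of them.

(ii) A CPS $\mu$ on a tree $K$ extends to a CPS in which each $\mu(\cdot|h)$ is either $\nu(\cdot|h)$ or a conditional of some $\mu(\cdot|g)$ with $g\in K$ and $S_{-i}(g)\supseteq S_{-i}(h)$.

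(iii) Suppose that $\nu_h$ supports $s_i$ from $h$, for each $h\in H(s_i)$. Then $s_i$ is an $\e$-best reply to a CPS $\mu$ with $\mu(\cdot|\varnothing)=\nu_\varnothing$ in which each $\mu(\cdot|h)$ is either $\nu(\cdot|h)$ or a conditional of some $\nu_g$ with $S_{-i}(g)\supseteq S_{-i}(h)$.
\end{lemma}

Parts (ii) and (iii) preserve strong belief. That is, if $\nu$ strongly believes $P_{-i}$, and the given measures at histories in $H(P_{-i})$ are concentrated on $P_{-i}$, then the resulting CPS strongly believes $P_{-i}$.

\begin{lemma}\label{improve}
Fix a CPS $\mu$, a strategy $s_i$ and $g\in H(s_i)$. By changing $s_i$ only at histories $h\succeq g$, one can make it $\e$-optimal at every $h\succeq g$ that it allows, without lowering $U_i(s_i,\mu|g)$.
\end{lemma}

By the chain rule, such a change does not lower expected payoffs at the prefixes of $g$ either. The same holds for simultaneous changes at histories none of which is a prefix of another. Lemmas \ref{ext} and \ref{improve} imply that $\Sigma^m_\e\neq\emptyset$ for every finite $m$.

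\section{Type structures and fallback beliefs\label{types}}

A \textbf{type structure} gives each player a set $T_i$ of types and, for each $t_i\in T_i$, a CPS $\beta_i(t_i)$ on $S_{-i}\times T_{-i}$ with conditioning events $S_{-i}(h)\times T_{-i}$. A pair $(s_i,t_i)$ is \textbf{$\e$-rational} if $s_i$ is an $\e$-best reply to the marginal of $\beta_i(t_i)$ on $S_{-i}$, and \textbf{rational} if this holds with $\e=0$.

\subsection{When common strong belief is impossible\label{sec:empty}}

In this subsection we use the setting of De Vito (2023), with each player uncertain about the strategy of the other. There are two players and countably many conditioning events, type sets are metrizable, beliefs are arbitrary Borel probability measures, and belief maps are Borel. A structure is \textbf{complete} if the belief maps are onto. Let $R^1_i$ be the set of rational pairs, and let $R_i^{m+1}$ consist of the pairs in $R^m_i$ whose type strongly believes $R^m_{-i}$. RCSBR is the event $\prod_i\bigcap_mR^m_i$.

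\begin{theorem}\label{empty}
There is a two-player, four-move game with perfect information, countable compact action sets and continuous payoffs in which RCSBR is empty in every complete type structure.
\end{theorem}

\pf{Proof} Bob chooses \textit{In} or \textit{Out}. After \textit{In}, Ann chooses $x\in X:=\{0\}\cup\{1/n:n\ge1\}$. Bob then chooses \textit{stop} or \textit{go}, and after \textit{go} Ann chooses \textit{left} or \textit{right}. Payoffs are as follows.
\[
\begin{array}{c|cccc}
 & \textit{Out} & (x,\textit{stop}) & (x,\textit{go},\textit{left}) & (x,\textit{go},\textit{right})\\ \hline
\text{Ann} & 0 & 2-x & -x & 0\\
\text{Bob} & 2 & 1 & 3 & 0
\end{array}
\]
Fix a complete structure. The sets $R^m_i$ are Borel. Indeed, there are countably many conditioning events, and rationality need only be tested against countably many deviations; for Bob, those that play \textit{go} after finitely many $x$ suffice.

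A rational Ann who chooses $x>0$ plans \textit{right} after $(x,\textit{go})$. Every $x$ is part of a best reply to the CPS generated by the conjecture ``\textit{In}, and \textit{stop} only after $x$,'' and for $x=0$ this reply may plan \textit{left}. By completeness, $R^1_{\rm Ann}$ contains a pair that chooses $x$, for every $x$, and a pair $\omega$ that chooses $0$ and then \textit{left}.

Consider a pair in $R^2_{\rm Bob}$ that plays \textit{In}. After any $x>0$ Bob is certain of \textit{right}, so he stops. If he also stopped after $0$, he would get $1<2$. Hence his strategy is $b^*:=$ ``\textit{In}, and \textit{go} only after $0$.''

Such a pair exists. Well-order Ann's strategy-type pairs, beginning with $\omega$ and listing $R^1_{\rm Ann}$ first. Given each conditioning event, put probability one on its first element. This CPS strongly believes $R^1_{\rm Ann}$, and $b^*$ is a best reply to it. By completeness some type holds it.

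So a pair in $R^3_{\rm Ann}$ is certain of $b^*$ after \textit{In}. Ann then expects $0$ from $x=0$ and $2-x$ from $x>0$, and no choice is optimal. All her strategies allow \textit{In}, so $R^3_{\rm Ann}=\emptyset$.\qed

In this game the strategy sets are compact metrizable and all conditioning events are closed. Only those that specify Ann's choice $x=0$ fail to be open. The same three steps show that exact strong rationalizability is empty. The game does have a subgame perfect equilibrium: \textit{Out}, $x=0$, always \textit{stop}, always \textit{right}.

\subsection{When completeness can be dispensed with}

We return to Convention 1. Type sets are now arbitrary sets, and no question of measurability arises. A \textbf{fallback} is a profile $\tau=(\tau_i)_{i\in I}$, where $\tau_i$ is a CPS on $S_{-i}$.

\begin{definition}
Type $t_i$ \textbf{$\tau$-believes} $E\subseteq S_{-i}\times T_{-i}$ if

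(i) $\beta_i(t_i)(E|\varnothing)=1$;

(ii) for every $h$, either $\beta_i(t_i)(E|h)=1$ or the marginal of $\beta_i(t_i)(\cdot|h)$ on $S_{-i}$ is $\tau_i(\cdot|h)$.
\end{definition}

A type that $\tau$-believes $E$ also $\tau$-believes every larger event. It need not rationalize anything it sees, since it may turn to the fallback while $E$ is still possible.

Let $E^1_i$ be the set of $\e$-rational pairs, and let $E^{m+1}_i$ consist of the pairs in $E^m_i$ whose type $\tau$-believes $E^m_{-i}$. The event $\prod_i\bigcap_mE^m_i$ is \textbf{$\e$-rationality and common $\tau$-belief in $\e$-rationality}. We let $O(\tau,\e)$ be the set of paths played at some state in this event, in some type structure.

The corresponding procedure is the obvious one. We apply the term $\tau$-belief also to CPSs on $S_{-i}$. For a product set $P$, let $\Phi_{\tau,\e}(P)$ be the product of the sets of $\e$-best replies to CPSs that $\tau$-believe $P_{-i}$. Put
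\[
Q^0_{\tau,\e}:=S,\qquad Q^{m+1}_{\tau,\e}:=\Phi_{\tau,\e}(Q^m_{\tau,\e}).
\]
The operator $\Phi_{\tau,\e}$ is monotone, so these sets decrease with $m$.

\begin{lemma}\label{struct}
For every $m$, $O(\tau,\e)\subseteq\zeta(Q^m_{\tau,\e})$. If $P\subseteq\Phi_{\tau,\e}(P)$, then $\zeta(P)\subseteq O(\tau,\e)$.
\end{lemma}

\pf{Proof} By induction, the projection of $\prod_iE^m_i$ on $S$ is contained in $Q^m_{\tau,\e}$. For the second claim, let $P\neq\emptyset$ and $T_i:=P_i$. Extend the identity on $P_j$ to a map $\theta_j:S_j\to T_j$. For $s_i\in P_i$, take a CPS that $\tau$-believes $P_{-i}$ and to which $s_i$ is an $\e$-best reply. Let $\beta_i(s_i)$ be its image under the maps $s_j\mapsto(s_j,\theta_j(s_j))$. By induction, $(s_i,s_i)\in E^m_i$ for all $m$.\qed

\begin{theorem}\label{fallback}
(i) Fix a game with bounded payoffs, a tolerance as in Convention 1, and a finite $m$. Then
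\[
\zeta(\Sigma^m_\e)=\bigcap_\tau\zeta(Q^m_{\tau,\e}).
\]

(ii) If the game is finite, then $\zeta(\Sigma^\infty_0)=\bigcap_\tau O(\tau,0)$.

\noindent In both cases the intersection is attained by a single fallback.
\end{theorem}

The proof relies on the fact that slow elimination loses no strongly rationalizable path. Fix $\e$ and a non-empty product set $P$. Write $s_i\approx_Ps_i'$ if $\zeta(s_i,p_{-i})=\zeta(s'_i,p_{-i})$ for all $p_{-i}\in P_{-i}$. Let $J_i(P)$ be the set of strategies $s_i$ that are $\e$-optimal at every $h\in H(s_i)\cap H(P_{-i})$ against some CPS that strongly believes $P_{-i}$. This set is non-empty and is a union of $\approx_P$-classes. Write $P\to P'$ if $P'\subseteq P$ is a product set and, for each $i$, every element of $J_i(P)$ is $\approx_P$-equivalent to an element of $P'_i$. In that case $P'\neq\emptyset$. The next two results are proved in Appendix B.

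\begin{lemma}\label{patch}
Let $\mu$ witness $s_i\in J_i(P)$, and let $\nu$ be a CPS. The array that equals $\mu$ on $H(P_{-i})$ and $\nu$ elsewhere is a CPS, and it has an $\e$-best reply $s_i'\approx_Ps_i$. If $s_i$ is an $\e$-best reply to $\nu$, one can take $s_i'=s_i$.
\end{lemma}

\begin{proposition}\label{slow}
If $S=D^0\to D^1\to\dots\to D^m$, then $\zeta(\Sigma^m_\e)\subseteq\zeta(D^m)$.
\end{proposition}

\pf{Proof of Theorem \ref{fallback}} Part (i): Fix $\tau$. If $Q^n_{\tau,\e}\neq\emptyset$, then Lemma \ref{patch} with $\nu=\tau_i$ gives $Q^n_{\tau,\e}\to Q^{n+1}_{\tau,\e}$. By induction this holds for all $n$, and Proposition \ref{slow} yields $\zeta(\Sigma^m_\e)\subseteq\zeta(Q^m_{\tau,\e})$.

Now let each $\tau^*_i$ strongly believe $\Sigma^0_{\e,-i},\dots,\Sigma^m_{\e,-i}$. For $n\le m$, a CPS that $\tau^*$-believes a subset of $\Sigma^n_{\e,-i}$ strongly believes $\Sigma^0_{\e,-i},\dots,\Sigma^n_{\e,-i}$. By induction, $Q^n_{\tau^*,\e}\subseteq\Sigma^n_\e$ for all $n\le m$.

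Part (ii): In a finite game each sequence $(Q^m_{\tau,0})_m$ reaches a fixed point, whose set of paths is $O(\tau,0)$ by Lemma \ref{struct}. So part (i) gives $\zeta(\Sigma_0^\infty)\subseteq O(\tau,0)$. Choose $m$ with $\Sigma^m_0=\Sigma^\infty_0$. The corresponding $\tau^*$ gives equality.\qed

To illustrate, let Bob choose between an outside option worth $2$ and a Battle of the Sexes whose pure equilibria give him $3$ and $1$. If Ann's fallback is that Bob concedes after entering, both the outside option and Bob's preferred equilibrium survive. If her fallback is that he insists, only that equilibrium survives. It is the one path that no fallback eliminates.

Theorem \ref{fallback} gives a comparison that is not evident from the definition of $\Sigma^m_\e$.

\begin{corollary}\label{mono}
If $\|u-u'\|_\infty\le\delta$ and $\e'\ge\e+2\delta$, then $\zeta(\Sigma^m_\e(u))\subseteq\zeta(\Sigma^m_{\e'}(u'))$ for every finite $m$.
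\end{corollary}

\pf{Proof} An $\e$-best reply under $u$ is an $\e'$-best reply under $u'$. Hence $Q^m_{\tau,\e}(u)\subseteq Q^m_{\tau,\e'}(u')$ for every $\tau$.\qed

\section{Compact-continuous games\label{cc}}

\begin{definition}
A game is \textbf{compact-continuous} if there are compact metric spaces $A_i^\ell$ ($i\in I$, $\ell\ge1$), with $A_i(h)\subseteq A_i^{|h|+1}$ for all $h$, such that

(i) feasibility is locally constant: for each $\ell$, the histories of length $\ell$ form an open and closed subset of $\prod_{n\le\ell}\prod_iA^n_i$;

(ii) each $u_i$ is continuous on $Z$, with the product topology.
\end{definition}

Condition (i) holds if the feasible sets do not depend on the history. It also holds, after taking disjoint unions, if they are compact and depend only on earlier choices from finite sets. It does not make the conditioning events clopen. Finite games and the game of Theorem \ref{empty} are compact-continuous. So is any discounted repetition of a game with compact metric action sets and continuous payoffs.

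The space $Z$ is compact metrizable. Fix a compatible metric, and let $[E]_\eta$ be the set of paths at distance at most $\eta$ from $E\subseteq Z$.

\begin{definition}
A \textbf{$\gamma$-restriction} of $\Gamma$ is a game obtained by shrinking the feasible sets, subject to the following condition. For each $i$ and each $\ell\le1/\gamma$ there is a $\gamma$-dense set $G^\ell_i\subseteq A^\ell_i$ such that the feasible sets at stage $\ell$ are $A_i(h)\cap G^\ell_i$. A finite $\gamma$-restriction is a \textbf{$\gamma$-grid}.
\end{definition}

\begin{definition}
A fallback is a \textbf{step fallback} if each $\tau_i$ is generated by a conjecture $d^i$ with the following property. For each $\ell$ there are finite partitions of the spaces $A^n_j$, $n\le\ell$, such that $d^i(h)$ depends on a history $h$ of length $\ell$ only through the cells that contain its actions.
\end{definition}

Grids and step fallbacks exist, because by (i) feasibility at each stage is determined by the cells of any sufficiently fine partitions. Note that $\Gamma$ is a $\gamma$-restriction of itself for every $\gamma$. Define the set of \textbf{forward-induction paths} by
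\[
F:=\bigcap_{\e>0}\ \bigcap_{m<\infty}\cl\zeta(\Sigma^m_\e(\Gamma)).
\]

\begin{theorem}\label{main}
Fix a compact-continuous game $\Gamma$.

(i) The set $F$ is non-empty and compact, and it is upper hemicontinuous in the payoffs for the supremum norm. If $\Gamma$ is finite, then $F=\zeta(\Sigma^\infty_0)$.

(ii) For every $\eta>0$ there are $\e_0>0$ and $m_0$ with the following property. For each $\e\in(0,\e_0]$ there is $\gamma>0$ such that, for every $\gamma$-grid $G$ and every $m$ with $m_0\le m\le\infty$, the Hausdorff distance between $\zeta(\Sigma^m_\e(G))$ and $F$ is at most $\eta$.

(iii) With $\tau$ ranging over the step fallbacks,
\[
F=\bigcap_\tau\bigcap_{\e>0}\cl O(\tau,\e).
\]
\end{theorem}

The crucial step is the following result, proved in Appendix C. Its point is that $\gamma$ does not depend on $m$.

\begin{proposition}\label{key}
Fix a compact-continuous game $\Gamma$ and $\eta>0$. There is $\gamma>0$ such that, for all $\gamma$-restrictions $\Gamma'$ and $\Gamma''$, all $\e>0$ and all finite $m$, some fallback $\tau$ of $\Gamma'$ satisfies
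\[
\zeta(\Sigma^m_\e(\Gamma'))\subseteq\zeta(Q^m_{\tau,\e}(\Gamma'))\subseteq\big[\zeta(\Sigma^m_{\e+\eta}(\Gamma''))\big]_\eta .
\]
If $\Gamma'=\Gamma$, then $\tau$ can be taken to be a step fallback.
\end{proposition}

We also need to carry fixed points from a grid to the whole game. This too is done in Appendix C.

\begin{lemma}\label{lift}
Fix a compact-continuous game, a step fallback $\tau$ and $\e,\gamma>0$. There is a $\gamma$-grid $G$ such that $\zeta(\Sigma^\infty_\e(G))\subseteq O(\tau,2\e)$.
\end{lemma}

\pf{Proof of Theorem \ref{main}} Part (i): The sets $\cl\zeta(\Sigma^m_\e(\Gamma))$ are non-empty and compact. They shrink as $m$ grows and, by Corollary \ref{mono}, as $\e$ falls. So $F$ is non-empty and compact, and for every $\eta>0$ there are $\e_0>0$ and $m_0$ with
\begin{equation}\label{near}
\zeta(\Sigma^{m_0}_{2\e_0}(\Gamma))\subseteq[F]_{\eta/2}.
\end{equation}
If $\|u'-u\|_\infty\le\e_0/2$, then Corollary \ref{mono} gives $F(u')\subseteq\cl\zeta(\Sigma^{m_0}_{\e_0}(u'))\subseteq[F]_{\eta/2}$. This is upper hemicontinuity.

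Suppose that $\Gamma$ is finite. The CPSs that strongly believe a given family of sets form a compact set. So a strategy that is an exact best reply to none of them is, for small $\e$, an $\e$-best reply to none of them. There are finitely many families and strategies. Hence, for small $\e$, we have $\Sigma^m_\e=\Sigma^m_0$ for all $m$.

Part (ii): Take $\e_0$ and $m_0$ from (\ref{near}), and let $\e\le\e_0$. Apply Proposition \ref{key} with $\delta:=\min\{\e,\eta\}/2$ in place of $\eta$. For a $\gamma$-grid $G$ and a finite $m\ge m_0$ we get
\[
\zeta(\Sigma^m_\e(G))\subseteq[\zeta(\Sigma^m_{\e+\delta}(\Gamma))]_\delta\subseteq[F]_\eta,
\qquad
F\subseteq\cl\zeta(\Sigma^m_{\e-\delta}(\Gamma))\subseteq[\zeta(\Sigma^m_\e(G))]_\delta .
\]
The case $m=\infty$ follows because $G$ is finite.

Part (iii): Fix a step fallback $\tau$ and $0<\delta<\e$. Take $\gamma$ from Proposition \ref{key} for $\delta$, and then $G$ from Lemma \ref{lift}. For large $m$,
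\[
F\subseteq\cl\zeta(\Sigma^m_{\e-\delta}(\Gamma))\subseteq[\zeta(\Sigma^\infty_\e(G))]_\delta\subseteq[O(\tau,2\e)]_\delta .
\]
Since $\delta$ is arbitrary, $F\subseteq\cl O(\tau,2\e)$.

Conversely, fix $\eta>0$, take $\e_0$ and $m_0$ from (\ref{near}), and let $\delta:=\min\{\e_0,\eta/2\}$. By Lemma \ref{struct} and Proposition \ref{key} with $\Gamma'=\Gamma''=\Gamma$, some step fallback $\tau$ satisfies
\[
O(\tau,\e_0)\subseteq\zeta(Q^{m_0}_{\tau,\e_0})\subseteq[\zeta(\Sigma^{m_0}_{\e_0+\delta}(\Gamma))]_\delta\subseteq[F]_\eta .
\]
Since $\eta$ is arbitrary and $F$ is closed, the intersection in (iii) is contained in $F$.\qed

We make three comments. First, $m_0$ in part (ii) does not depend on the grid. Elimination may last longer and longer as the grid is refined, but a fixed number of rounds determines the prediction to any given accuracy.

Second, the tolerance cannot be dropped from part (ii). Even for a single decision maker with two optimal actions, arbitrarily fine grids can select either one. One inclusion does survive: by Corollary \ref{mono}, the exactly strongly rationalizable paths of every sufficiently fine grid lie within $\eta$ of $F$.

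Third, the limit keeps the force of forward induction. Consider a continuous version of the example of Ben-Porath and Dekel (1992). Ann publicly burns $x\in[0,2]$. Then each player chooses $a$ or $b$. Coordination on $a$ pays $(4,1)$, coordination on $b$ pays $(1,4)$, and miscoordination pays $0$. Let $\e<1/2$. The plan $(0,a)$ survives every round, together with a strategy of Bob that answers $0$ with $a$. Round 1 keeps the plan $(1,a)$ and removes $(1,b)$, because Ann can expect at least $4/5$ without burning. In round 2 Bob answers $1$ with $a$. Round 3 removes all plans that use $b$. In round 4 Bob answers every remaining $x$, including $0$, with $a$. Round 5 leaves $x\le\e$. So $F$ is the single path on which nothing is burnt and Ann gets $4$.

\section{Discussion}

\paragraph{The role of clopenness}
For the construction of hierarchies of beliefs, De Vito (2023) shows that the clopenness assumption of Battigalli and Siniscalchi (1999) can be dropped. For the possibility of RCSBR it cannot simply be dropped. In Theorem \ref{empty}, strong belief forces Ann to expect a discontinuous response. The obstacle is not a shortage of hierarchies, since the argument applies to every complete structure, terminal or not.

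\paragraph{Paths and strategies}
Theorems \ref{fallback} and \ref{main} concern paths. Behavior off those paths depends on the fallback. In an infinite game we do not claim that $\Sigma^\infty_\e$ is non-empty, and this is why $F$ is defined through finite orders. The condition in Theorem \ref{main}.(iii), by contrast, holds to all orders at a single state.

\paragraph{General fallbacks}
By Theorem \ref{fallback}.(i), $F$ is also the intersection of the sets $\cl\zeta(Q^m_{\tau,\e})$ over all $\e>0$, all finite $m$ and \textit{all} fallbacks. Step fallbacks are needed only to pass from finite orders to common belief. We do not know whether that step is valid for arbitrary fallbacks.

\paragraph{Scope}
Finite support is no restriction in a grid, so the limit in Theorem \ref{main}.(ii) does not depend on that modelling choice. We have not treated non-atomic beliefs in the infinite game. Nor do we treat private information, unobserved actions, or feasible sets that vary with the history continuously but are not locally constant.

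\section*{Appendix A. Proofs for Section \ref{cps}}

\noindent\textbf{Fact A.1} \textit{If $S_{-i}(h)\subseteq S_{-i}(g)$, then $S_{-i}(g)=S_{-i}(g')$ for some $g'\preceq h$.}

\pf{Proof} If $S_{-i}(g)=S_{-i}$, take $g'=\varnothing$. Otherwise let $g_0$ be the longest strict prefix of $g$ at which some co-player has at least two actions. The inclusion forces $g_0$ to be a strict prefix of $h$, and it forces the co-players' actions at $g_0$ to be the same in $g$ and $h$. Let $g'$ be the prefix of $h$ of length $|g_0|+1$.\qed

\pf{Proof of Lemma \ref{ext}} (i) Well-order $S_{-i}$ so that each of the sets is an initial segment. Given $h$, put probability one on the first element of $S_{-i}(h)$.

(ii) Call a conditioning event \textit{old} if it is $S_{-i}(g)$ for some $g\in K$. By Fact A.1, the conditioning events that contain a given one form a finite chain, and those that contain an old one are old. For a conditioning event $B$, let $B^*$ be the smallest old event that contains it. If $\mu(B|B^*)>0$, define $\mu(\cdot|B)$ by conditioning $\mu(\cdot|B^*)$ on $B$. Otherwise put $\mu(\cdot|B):=\nu(\cdot|B)$.

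To check the chain rule, let $B_1\subseteq B_2$ with $\mu(B_1|B_2)>0$. If $B_2$ is old, then $B_1^*\subseteq B_2$. So $\mu(\cdot|B_1^*)$, and hence $\mu(\cdot|B_1)$, is a conditional of $\mu(\cdot|B_2)$. If $B_2$ is not old, then $B_1^*=B_2^*$. In that case either both measures are conditionals of $\mu(\cdot|B_2^*)$, or both are given by $\nu$.

(iii) Define $\mu$ on $H(s_i)$ by recursion on length, starting from $\nu_\varnothing$. At $h$, condition the measure at the immediate predecessor if this is possible, and use $\nu_h$ otherwise. Two histories in $H(s_i)$ whose conditioning events intersect lie on one path, so this is a CPS on $H(s_i)$. Strategy $s_i$ is $\e$-optimal at each of these histories. Now apply (ii).\qed

\pf{Proof of Lemma \ref{improve}} Suppose first that $u_i$ takes finitely many values. Since beliefs have finite support, there is an optimal continuation at $g$. It is optimal at each later history that it allows and that has positive probability under $\mu(\cdot|g)$. At the first allowed histories of probability zero, choose an optimal continuation again, and so on. These later choices do not affect earlier expected payoffs. The result is exactly optimal at every $h\succeq g$ that it allows. This covers finite games.

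In general $\e>0$. Approximate $u_i$ within $\delta\le\e/2$ by a function with finitely many values. The construction above then gives a continuation that is $2\delta$-optimal at every history it allows. If $s_i$ is not exactly optimal at $g$, take $2\delta$ smaller than its shortfall. If it is, keep $s_i$ at the histories of positive probability under $\mu(\cdot|g)$, where it is optimal, and use the construction from the first histories of probability zero.\qed

\section*{Appendix B. Proofs for Section \ref{types}}

\pf{Proof of Lemma \ref{patch}} Let $S_{-i}(h)\subseteq S_{-i}(g)$. If both histories are in $H(P_{-i})$, or neither is, the chain rule is inherited. Otherwise $g$ is in $H(P_{-i})$ and $h$ is not, and then $\mu(S_{-i}(h)|g)=0$. So the array is a CPS. To obtain $s_i'$, apply Lemma \ref{improve} at the first histories of $H(s_i)$ outside $H(P_{-i})$. If $s_i$ is an $\e$-best reply to $\nu$, no change is needed.\qed

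Let $\rho(P):=\prod_i(P_i\cap J_i(P))$. Clearly $S\to\rho(S)$.

\medskip\noindent\textbf{Fact B.1} \textit{(i) $\Sigma^m_\e=\rho^m(S)$. (ii) If $P\to P'$, then $P'\to\rho(P')$.}

\pf{Proof} (i) The inclusion $\Sigma^{m+1}_\e\subseteq\rho(\Sigma^m_\e)$ is immediate, and it is an equality for $m=0$. For $m\ge1$, the reverse inclusion follows from Lemma \ref{patch}, with $\nu$ a CPS that witnesses $s_i\in\Sigma^m_{\e,i}$.

(ii) Let $s_i\in J_i(P')$. Apply Lemma \ref{patch} to $P'$, with a $\nu$ that strongly believes $P_{-i}$. The patched CPS strongly believes $P_{-i}$, so $s_i\approx_{P'}s_i'$ for some $s_i'\in J_i(P)$. Then $s'_i\approx_Ps''_i$ for some $s_i''\in P'_i$. Thus $s_i\approx_{P'}s_i''$, and so $s_i''\in P'_i\cap J_i(P')$.\qed

For non-empty product sets, write $Y\sqsubseteq X$ if for each $i$ there is a map $f_i:Y_i\to X_i$ with $f_i(y_i)\approx_Xy_i$ for all $y_i$. In that case, for $y\in Y$, the path $\zeta(f(y))$ is allowed by every $y_i$. Hence
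\begin{equation}
\zeta(y)=\zeta(f(y))=\zeta(y_i,f_{-i}(y_{-i})),\tag{B.1}
\end{equation}
and in particular $\zeta(Y)\subseteq\zeta(X)$.

\medskip\noindent\textbf{Lemma B.1} \textit{Let $X\to X'$ and $X'\sqsubseteq Y\sqsubseteq X$, with $\rho(Y)\ne\emptyset$. Then $\rho(Y)\sqsubseteq X'$.}

\pf{Proof} Let $f$ witness $Y\sqsubseteq X$, and fix $i$. We first note that
\begin{equation}
\forall x_i\in J_i(X)\ \ \exists y_i'\in Y_i\ \ \forall y_{-i}\in Y_{-i}:\quad\zeta(x_i,f_{-i}(y_{-i}))=\zeta(y_i',y_{-i}).\tag{B.2}
\end{equation}
Indeed, choose $x_i'\in X_i'$ and $y_i'\in Y_i$ with $x_i\approx_Xx_i'\approx_Yy_i'$. The path $\zeta(y_i',y_{-i})$ is allowed by $x_i'$, and by (B.1) it is allowed by $f_{-i}(y_{-i})$. So it equals $\zeta(x_i',f_{-i}(y_{-i}))=\zeta(x_i,f_{-i}(y_{-i}))$.

Let $y_i\in Y_i\cap J_i(Y)$, with witness $\mu$. For $h\in H(Y)$, let $\mu'(\cdot|h)$ be the image of $\mu(\cdot|h)$ under $f_{-i}$. By (B.1), a profile $y_{-i}\in Y_{-i}$ allows such an $h$ if and only if $f_{-i}(y_{-i})$ does. Hence $\mu'$ is a CPS on $H(Y)$. By Lemma \ref{ext}, it extends to a CPS that strongly believes $X_{-i}$. Also, $U_i(y_i,\mu'|h)=U_i(y_i,\mu|h)$ for $h\in H(y_i)\cap H(Y)$.

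We claim that $y_i$ is $\e$-optimal against $\mu'$ at each such $h$. Otherwise take a shortest $h$ where this fails. Change $y_i$ from $h$ on so as to gain more than $\e$ at $h$. Then apply Lemma \ref{improve} at $h$, and at each history of $H(y_i)$ that is an immediate successor of a strict prefix of $h$ but is not itself a prefix of $h$. Payoffs at the strict prefixes of $h$ have not fallen, so the resulting strategy $x_i$ is an $\e$-best reply to $\mu'$. Thus $x_i\in J_i(X)$. The strategy $y_i'$ given by (B.2) allows $h$, and
\[
U_i(y_i',\mu|h)=U_i(x_i,\mu'|h)>U_i(y_i,\mu|h)+\e .
\]
This contradicts the choice of $\mu$, and the claim follows.

Apply Lemma \ref{improve} at the first histories of $H(y_i)$ outside $H(Y)$. We obtain an $\e$-best reply $\tilde y_i$ to $\mu'$ that agrees with $y_i$ on $H(Y)$. Choose $x_i'\in X_i'$ with $x_i'\approx_X\tilde y_i$. For any $x'_{-i}\in X'_{-i}$, the path $\zeta(x_i',x'_{-i})$ is allowed by $\tilde y_i$. It lies in $\zeta(X')\subseteq\zeta(Y)$, so it is allowed by $y_i$ as well. Hence $y_i\approx_{X'}x_i'$.\qed

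\pf{Proof of Proposition \ref{slow}} Fix $k<m$. Put $W^0:=D^k$, $W^1:=D^{k+1}$ and $W^{n+2}:=\rho(W^n)$. By Fact B.1.(ii) and $S\to\rho(S)$, we have $W^n\to W^{n+2}$ for all $n$. From $D^k\to D^{k+1}$ we get $W^2\sqsubseteq W^1\sqsubseteq W^0$. By Lemma B.1 and induction, $W^{n+1}\sqsubseteq W^n$ for all $n$. In particular,
\[
\zeta(\rho^{m-k}(D^k))\subseteq\zeta(\rho^{m-k-1}(D^{k+1})).
\]
Chain these inclusions over $k=0,\dots,m-1$ and use Fact B.1.(i).\qed

\section*{Appendix C. Proofs for Section \ref{cc}}

The plan is to replace a compact-continuous game by a finite game in which some actions have many copies, and to show that the number of copies hardly matters once it is large. We begin by disposing of the stages that do not affect payoffs.

\medskip\noindent\textbf{Fact C.1} \textit{Suppose that payoffs in a game $\Gamma$ depend only on the first $L$ stages, and let $\Gamma^L$ be the game that ends after them. For a product set $P$ in $\Gamma^L$, let $P^+$ be the set of profiles of $\Gamma$ whose truncation is in $P$. Then $\Sigma^m_\e(\Gamma)=\Sigma^m_\e(\Gamma^L)^+$. If $\tau$ is generated by conjectures, then $\Phi_{\tau,\e}(P^+)=\Phi_{\tau,\e}(P)^+$, where the right side uses the truncated conjectures.}

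\pf{Proof} Every strategy is optimal at histories of length at least $L$. A CPS of $\Gamma$ gives a CPS of $\Gamma^L$ by truncation. Conversely, extend all profiles of $i$'s co-players in $\Gamma^L$ by one fixed behavior after stage $L$; for the second claim, use the behavior conjectured by $i$. This turns a CPS of $\Gamma^L$ into a CPS on the histories of length at most $L$. Extend it by Lemma \ref{ext}.(ii), with $\nu$ strongly believing the relevant sets for the first claim, and with $\nu=\tau_i$ for the second. Both operations preserve expected payoffs before stage $L$ and the required belief conditions. The first claim follows by induction on $m$.\qed

Let $C$ be a finite game with $L$ stages, whose actions we call \textbf{cells}. We identify its paths with histories of length $L$. An \textbf{expansion} of $C$ replaces each cell of each player and stage by a non-empty set of \textbf{copies}. Let $\pi$ send copies, and histories of copies, to their cells. Feasibility and payoffs in the expansion are those of $C$, read through $\pi$. Suppose that each cell is declared \textbf{thin} or \textbf{thick}. An \textbf{$N$-expansion} has exactly one copy of each thin cell and at least $N$ copies, possibly infinitely many, of each thick cell.

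\medskip\noindent\textbf{Lemma C.1} \textit{For every such $C$ and every $\eta>0$ there is $N$ with the following property. For all $N$-expansions $\Gamma'$ and $\Gamma''$, all $\e>0$ and all finite $m$, there is a fallback $\tau$ of $\Gamma'$, generated by conjectures that depend on $h$ only through $\pi h$, such that}
\[
\pi\zeta(Q^m_{\tau,\e}(\Gamma'))\subseteq\pi\zeta(\Sigma^m_{\e+\eta}(\Gamma'')).
\]

\pf{Proof} We use $h$ for histories of $\Gamma'$, $k$ for histories of $\Gamma''$ and $c$ for histories of $C$. Write $\Sigma^n:=\Sigma^n_{\e+\eta}(\Gamma'')$.

\medskip\noindent\textit{Step 1: Blocks.} A history of length less than $L$ is a \textbf{break} for player $j$ if it is empty, or if at its last stage some player other than $j$ uses a thick cell. Let $s_j$ be a strategy in either expansion, and let $g\in H(s_j)$ be a break for $j$. The \textbf{block} of $s_j$ at $g$ is
\[
\{\pi g':g'\in H(s_j),\ g\preceq g',\ |g'|\le L,\ \text{no break for $j$ lies strictly between $g$ and $g'$}\},
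\]
and $\pi g$ is its root. Until the next break the other players use thin cells, so their cells determine their actions. Hence a block prescribes one cell to $j$ at each history until the next break. Let $M$ be the number of sets of histories of $C$ of length at most $L$. There are at most $M$ blocks. Choose an integer $r$ such that $|I|L/r$ times the range of the payoffs is at most $\eta$. Put $N:=rM+1$.

Let $P_j$ be a non-empty set of strategies of $\Gamma'$. A \textbf{$P_j$-block} is a block of one of its elements. A strategy $s''_j$ of $\Gamma''$ is \textbf{made of} $P_j$ if all its blocks are $P_j$-blocks. It is \textbf{rich} for $P_j$ if, in addition, the following holds. Whenever $k\in H(s''_j)$ and $c=(\pi k,(\pi s''_j(k),c_{-j}))$ is a break for $j$, every $P_j$-block with root $c$ is the block of $s''_j$ at $(k,(s''_j(k),b))$ for some copy $b$ of $c_{-j}$.

Every break at which a $P_j$-block ends is the root of a $P_j$-block. So strategies made of $P_j$ can be built block by block. They can be made rich from any break on, because each profile $c_{-j}$ as above has at least $N\ge M$ copies. We need two constructions.

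\medskip(a) \textit{Let $w_j\in P_j$, and let $K$ be a tree of $\Gamma''$ whose maximal elements have length $L$. Suppose that the immediate successors in $K$ of any history all contain the same action of $j$. Suppose also that some map $\phi:K\to H(w_j)$ preserves prefixes and cells. Then some strategy made of $P_j$ allows every history in $K$.}

At a break $k\in K$, start the block of $w_j$ at $\phi(k)$. At other breaks, start any $P_j$-block with the appropriate root. At $k\in K$ with $|k|<L$, the current block prescribes the cell $\pi w_j(\phi(k))$. This is the cell of the action that $K$ requires, and we choose that copy. Elsewhere we choose any copy of the prescribed cell.

\medskip(b) \textit{Let $w^\circ_j$ be made of $P_j$, and let it allow a path $z$. There are strategies $w^1_j,\dots,w_j^r$, rich for $P_j$ and allowing $z$, such that each path allowed by $w_j^\circ$ is allowed by all but at most $L$ of them.}

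Consider each $k\in H(w_j^\circ)$ and each $c_{-j}$ that produces a break after $k$. Choose $r$ disjoint sets of $M$ copies of $c_{-j}$, none of which is used at that stage of $z$. Strategy $w^\kappa_j$ follows $w_j^\circ$ until the other players use a copy in the $\kappa$-th set. It then starts a $P_j$-block assigned to that copy, in such a way that all $P_j$-blocks with the given root are assigned, and it continues richly. Each stage of a path triggers this departure for at most one $\kappa$. This proves (b).

\medskip\noindent\textit{Step 2: The fallback.} Fix $i$. Permuting the copies of each cell is an automorphism of $\Gamma''$, so it preserves every $\Sigma^n$. Call a profile $w$ of $i$'s co-players in $\Gamma''$ \textbf{best at $k$} if it allows $k$ and belongs to every $\Sigma^n_{-i}$ with $n\le m$ and $k\in H(\Sigma^n_{-i})$. Such a profile exists, and it remains best at the later histories that it allows. Let $V(w|k)$ be the largest payoff that $i$ can get against $w$ from $k$.

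We assign to each $c$ a history $k_c$ with $\pi k_c=c$ and a profile $w_c$ that is best at $k_c$. We then put $e^i(c):=\pi w_c(k_c)$. The assignment is recursive, and it is arbitrary at $\varnothing$. Suppose that it has been made at $c$, and let $c_i$ be a cell of $i$ feasible at $c$. For $c':=(c,(c_i,e^i(c)))$, set
\[
w_{c'}:=w_c,\qquad k_{c'}:=(k_c,(a,w_c(k_c))),
\]
where $a$ is a copy of $c_i$ that maximizes $V(w_c|k_{c'})$. The maximum exists because payoffs take finitely many values. At the other successors of $c$, choose afresh.

Let $V^C(c)$ be the largest payoff that $i$ can get in $C$ from $c$ if the co-players follow $e^i$. By backward induction, $V(w_c|k_c)=V^C(c)$. This yields the following property.

\medskip(c) \textit{Let $z''$ be a path of $\Gamma''$ through $k_0$ on which the co-players' cells follow $e^i$ from $k_0$ on. Then some $w$ is best at $k_0$, allows $z''$, and satisfies $V(w|k)=V^C(\pi k)$ whenever $k_0\preceq k\preceq z''$.}

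Indeed, for $\pi k_0\preceq c\preceq\pi z''$ the profile $w_c$ is constant and $k_c$ is a prefix of $k_{\pi z''}$. Apply to this profile a permutation of copies that sends $k_{\pi z''}$ to $z''$.

\medskip Fix one copy of each cell in $\Gamma'$. Let $d^i(h)$ consist of the fixed copies of $e^i(\pi h)$, and let $\tau_i$ be generated by $d^i$. The largest payoff that $i$ can get against $\tau_i(\cdot|h)$ from $h$ is $V^C(\pi h)$. Write $Q^n:=Q^n_{\tau,\e}(\Gamma')$. These sets are non-empty by Theorem \ref{fallback}.

\medskip\noindent\textit{Step 3: For $n\le m$, every strategy that is rich for $Q^n_i$ belongs to $\Sigma^n_i$.} This is trivial for $n=0$. Suppose that it holds for some $n<m$ and all players, and let $s''$ be rich for $Q^{n+1}_i$. By Lemma \ref{ext}, it suffices to find, for each $k_0\in H(s'')$, a measure with two properties:
\begin{itemize}
\item it supports $s''$ from $k_0$ with tolerance $\e+\eta$;
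\item it is concentrated on $\Sigma^n_{-i}$, or on a profile that is best at $k_0$.
\end{itemize}
If $|k_0|\ge L$, any best profile will do. So let $|k_0|<L$.

The block of $s''$ at the last break $k^*\preceq k_0$ is also a block of some $s\in Q^{n+1}_i$. Say that $h\in H(s)$ and $k\in H(s'')$ are \textbf{in step} if $\pi h=\pi k$ and the blocks of $s$ and $s''$ at their last breaks coincide. Then $\pi s(h)=\pi s''(k)$. By the choice of $s$, some $h_0$ is in step with $k_0$. Let $\mu$ be a CPS that $\tau$-believes $Q^n_{-i}$ and to which $s$ is an $\e$-best reply.

For all $h,k$ with $\pi h=\pi k$ and $|h|<L$, and each profile $b$ of co-players' actions at $h$, choose a copy $\lambda(h,k,b)$ of $\pi b$ in $\Gamma''$. Since $s''$ is rich, we can do this so that, if $h$ and $k$ are in step, then so are $(h,(s(h),b))$ and $(k,(s''(k),\lambda(h,k,b)))$. Thus the copy tells $i$ which block to start. For $h\in H(s)$ with $h\succeq h_0$, define $\psi(h)$ by
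\[
\psi(h_0):=k_0,\qquad\psi\big(h,(s(h),b)\big):=\big(\psi(h),(s''(\psi(h)),\lambda(h,\psi(h),b))\big).
\]
Then $h$ and $\psi(h)$ are in step. There are two cases.

\medskip\textit{Case 1: $\mu(\cdot|h_0)=\tau_i(\cdot|h_0)$.} Let $z':=\zeta(s,d^i[h_0])$ and $z'':=\psi(z')$. These paths have the same payoff. By the choice of $\mu$, that payoff is at least $V^C(\pi k)-\e$ whenever $k_0\preceq k\preceq z''$. Take $w$ from (c). Then $\zeta(s'',w)=z''$, and the point mass on $w$ is as required.

\medskip\textit{Case 2: $\mu(Q^n_{-i}|h_0)=1$.} For an action $a$ of $i$ in $\Gamma''$, let $\alpha(h,a)$ be a copy of $\pi a$ in $\Gamma'$, equal to $s(h)$ if $\pi s(h)=\pi a$. Fix $w$ in the support of $\mu(\cdot|h_0)$. Link each prefix of $k_0$ to the prefix of $h_0$ of the same length. If $k\succeq k_0$ is linked to $h$ and $|k|<L$, then for each action $a$ of $i$ at $k$, link
\begin{equation}
\big(k,(a,\lambda(h,k,w(h)))\big)\quad\text{to}\quad\big(h,(\alpha(h,a),w(h))\big).\tag{C.1}
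\end{equation}
The linked histories of $\Gamma''$ form a tree to which (a) applies for each $j\neq i$. So there is a profile $w^\circ$ of strategies made of the sets $Q^n_j$ that allows all of them. By construction, $\zeta(s'',w^\circ)=\psi(\zeta(s,w))$. Apply (b) to this path for each $j\ne i$, and obtain profiles $w^1,\dots,w^r$. They belong to $\Sigma^n_{-i}$ by the inductive hypothesis. Let $\nu$ be the distribution of $w^\kappa$ when $w$ has distribution $\mu(\cdot|h_0)$ and $\kappa$ is independent and uniform on $\{1,\dots,r\}$.

Consider $k\in H(s'')$ with $k\succeq k_0$, $|k|<L$ and positive $\nu$-probability. For every $\kappa$ we have $\zeta(s'',w^\kappa)=\psi(\zeta(s,w))$. So, conditional on $k$, the index $\kappa$ is still uniform and independent of $w$, and $w$ has distribution $\sum_hp_h\mu(\cdot|h)$ for some probability weights $p_h$ on $\psi^{-1}(k)$. The expected payoff of $s''$ at $k$ is therefore $\sum_hp_hU_i(s,\mu|h)$.

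Let $\tilde s$ be any strategy of $i$ in $\Gamma''$ that allows $k$. For $h\in\psi^{-1}(k)$, define a strategy $\tilde s_h$ of $\Gamma'$ that allows $h$ and then imitates $\tilde s$. It keeps a simulated history of $\Gamma''$, which starts at $k$. At an actual history $h'$ with simulated history $k'$, it plays $\alpha(h',\tilde s(k'))$. On observing the co-players' actions $b$, it appends $(\tilde s(k'),\lambda(h',k',b))$ to $k'$. This rule does not depend on $w$. By (C.1),
\[
\pi\zeta(\tilde s_h,w)=\pi\zeta(\tilde s,w^\circ)
\]
for every $w$ in the support of $\mu(\cdot|h)$, whenever $p_h>0$. By (b), $\zeta(\tilde s,w^\kappa)=\zeta(\tilde s,w^\circ)$ for all but at most $|I|L$ values of $\kappa$. Hence the expected payoff of $\tilde s$ at $k$ is at most
\[
\sum_hp_hU_i(\tilde s_h,\mu|h)+\eta\ \le\ \sum_hp_hU_i(s,\mu|h)+\e+\eta .
\]
So $\nu$ is as required, and Step 3 is complete.

\medskip\noindent\textit{Step 4: Conclusion.} Let $q\in Q^m$, and let $z''$ be a path of $\Gamma''$ with $\pi z''=\pi\zeta(q)$. For each player $j$, apply (a) to $q_j$ and the tree of prefixes of $z''$, and then apply (b). This gives a strategy that is rich for $Q^m_j$ and allows $z''$. By Step 3, $z''\in\zeta(\Sigma^m)$.\qed

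We return to a compact-continuous game $\Gamma$. Given $\delta>0$, take $L$ large, and partition each $A^\ell_i$ with $\ell\le L$ into finitely many cells of small diameter. By compactness, we can ensure that:

\begin{itemize}
\item[(P1)] two paths with the same cells in the first $L$ stages are within $\delta$ of each other, and so are their payoffs;
\item[(P2)] whether a sequence of length at most $L$ is a history depends only on its cells.
\end{itemize}

Both properties are preserved when the partitions are refined. By (P2), the cells are the actions of a finite game $C$ with $L$ stages. Give each path of $C$ the payoff of one path of $\Gamma$ with those cells. Let $v$ be the induced payoff function on $Z$, so that $\|u-v\|_\infty\le\delta$. With payoffs $v$, the game $\Gamma^L$ is an expansion of $C$.

\pf{Proof of Proposition \ref{key}} Let $\delta:=\eta/5$. We can choose the partitions so that each cell either is a single isolated point, and is declared thin, or contains a ball around a non-isolated point, and is declared thick. To see this, cover the compact set of non-isolated points of $A^\ell_i$ by finitely many small open balls of equal radius with centers in that set. Assign each point of their union to a nearest center. What remains is a compact set of isolated points, so it is finite, and we split it into singletons.

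Take $N$ from Lemma C.1 for $C$ and $\delta$. Each thick cell contains $N$ disjoint balls. So, for some $\gamma\le1/L$, every $\gamma$-dense subset of $A^\ell_i$ ($\ell\le L$) contains each thin cell and at least $N$ points of each thick cell. With payoffs $v$, the first $L$ stages of any $\gamma$-restriction then form an $N$-expansion of $C$.

Fix $\Gamma'$, $\Gamma''$, $\e$ and $m$. Apply Lemma C.1 with tolerance $\e+2\delta$, and extend the resulting conjectures to the later stages of $\Gamma'$. If $\Gamma'=\Gamma$, we can do so in a way that generates a step fallback, because feasibility is locally constant. Let $\tau$ be the fallback they generate, and let $z\in\zeta(Q^m_{\tau,\e}(\Gamma',u))$. Then $z\in\zeta(Q^m_{\tau,\e+2\delta}(\Gamma',v))$. By Fact C.1, Lemma C.1 and Corollary \ref{mono}, $z$ has the same cells in the first $L$ stages as some path in
\[
\zeta(\Sigma^m_{\e+3\delta}(\Gamma'',v))\subseteq\zeta(\Sigma^m_{\e+5\delta}(\Gamma'',u)).
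\]
By (P1), the two paths are within $\delta$. This proves the second inclusion. The first is Theorem \ref{fallback}.(i).\qed

\pf{Proof of Lemma \ref{lift}} Let $\tau$ be generated by $(d^i)_{i\in I}$. Choose $L\ge1/\gamma$ and cells of diameter less than $\gamma$ that satisfy (P1) and (P2) with $\delta=\e/2$. Refine them so that, for $|h|<L$, each $d^i(h)$ depends only on $\pi h$, and each of the finitely many actions occurring in these profiles forms a cell by itself.

Pick a representative of each cell. Let $G$ use the representatives in the first $L$ stages, and a single feasible action at each later history. Then $G$ is a $\gamma$-grid. We use its paths to define the payoffs of $C$, and we identify $G$ with $C$. The conjectures restrict to $G$. Let $P$ be the fixed point reached by the sequence $Q^m_{\tau,\e}(G)$. By Theorem \ref{fallback}.(i), $\zeta(\Sigma^\infty_\e(G))\subseteq\zeta(P)$.

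Let $\hat P_j$ be the set of strategies $\hat s_j$ of $\Gamma^L$ for which some $s_j\in P_j$ satisfies $\pi\hat s_j(h)=s_j(\pi h)$ for all $h$. We claim that $\hat P\subseteq\Phi_{\tau,\e}(\hat P)$ in $\Gamma^L$ with payoffs $v$. Fix such $\hat s_i$ and $s_i$. Let $\mu$ be a CPS of $G$ that $\tau$-believes $P_{-i}$ and to which $s_i$ is an $\e$-best reply. For a profile $w$ of co-players' strategies in $G$, let $\hat w$ play at each history $g$ the representatives of $w(\pi g)$. For $h\in H(\hat s_i)$, define $\nu_h$ as follows. If $\mu(P_{-i}|\pi h)=1$, let $\nu_h$ be the image of $\mu(\cdot|\pi h)$ under $w\mapsto\hat w[h]$; it is concentrated on $\hat P_{-i}$. Otherwise $\mu(\cdot|\pi h)$ is the fallback belief, and we let $\nu_h:=\tau_i(\cdot|h)$.

In both cases, from $h$ on, the co-players react only to cells, as they do under $\mu(\cdot|\pi h)$, and they use only representatives. So conditioning on a later history of positive probability amounts to conditioning on its cells, and every deviation can be imitated in $G$. Thus $\nu_h$ supports $\hat s_i$ from $h$. Lemma \ref{ext}.(iii) with $\nu=\tau_i$ proves the claim.

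By Fact C.1, $\hat P^+\subseteq\Phi_{\tau,\e}(\hat P^+)$ in $\Gamma$ with payoffs $v$. Hence $\hat P^+\subseteq\Phi_{\tau,2\e}(\hat P^+)$ with payoffs $u$. By Lemma \ref{struct}, $\zeta(P)\subseteq\zeta(\hat P^+)\subseteq O(\tau,2\e)$.\qed

\end{document}
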